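\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Exp}{\mathbb{E}\,}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Squares of Elliptic Matrices: a Short Proof]{A Short Proof of the Narayana Formula for Singular Values of Squares of Elliptic Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ be a real $N\times N$ elliptic random matrix with correlation $\rho\in[-1,1]$, whose entries have mean zero, variance one and uniformly bounded moments of each order. For Gaussian entries and $|\rho|<1$, Alexeev and Tikhomirov proved that the expected spectral distribution of $N^{-2}X^2X^{*2}$ converges, gave a recurrence for the limiting moments, and identified the even free cumulants of the symmetrized singular value law as the type B Narayana polynomials $\sum_{k}\binom nk^2\rho^{2k}$. We give a short self-contained proof of these results, valid for all $X$ as above. Cyclicity of the trace turns the recurrence into three quadratic equations, and the $\mathcal R$-transform follows from them by the identity $(\alpha-\beta)^2=(\alpha+\beta)^2-4\alpha\beta$.
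\end{abstract}

\maketitle

\section{Introduction}

Fix $\rho\in[-1,1]$. Let $X_{ij}$, $i,j\ge1$, be real random variables such that the pairs $(X_{ij},X_{ji})$, $i\le j$, are independent and
\begin{enumerate}
\item[(i)] $\Exp X_{ij}=0$ and $\Exp X_{ij}^2=1$ for all $i,j$;
\item[(ii)] $\Exp X_{ij}X_{ji}=\rho$ for $i\ne j$;
\item[(iii)] $\sup_{i,j}\Exp|X_{ij}|^m<\infty$ for every $m\ge1$.
\end{enumerate}
The matrix $X=(X_{ij})_{i,j\le N}$ belongs to Girko's elliptic ensemble \cite{girko}. For Gaussian entries, (iii) follows from (i).

The squared singular values of $X^2/N$ are the eigenvalues $\lambda_1,\dots,\lambda_N$ of
$$W=\frac1{N^2}X^2X^{*2},$$
and we write
$$F_N(x)=\frac1N\,\Exp\#\{i:\lambda_i\le x\}$$
for their expected distribution function. The two theorems below are due to Alexeev and Tikhomirov \cite{AT}, who stated them for Gaussian pairs and $|\rho|<1$.

\begin{theorem}\label{th:mom}
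Assume \textup{(i)--(iii)}. As $N\to\infty$, the functions $F_N$ converge weakly to a distribution function $F$, and no other distribution has the same moments as $F$. These moments are $M_k=\int x^k\,dF(x)=U_{2k}$, where the polynomials $U_k=U_k(\rho)$ and $V_k=V_k(\rho)$ are defined by $U_0=V_0=1$ and
\begin{equation}\label{eq:rec}
\begin{aligned}
U_{k+1}&=\sum_{\substack{0\le m\le k\\ m\text{ odd}}}V_mU_{k-m}+\rho\sum_{\substack{0\le m\le k\\ m\text{ even}}}V_mU_{k-m},\\
V_{k+1}&=\sum_{\substack{0\le m\le k\\ m\text{ even}}}U_mV_{k-m}+\rho\sum_{\substack{0\le m\le k\\ m\text{ odd}}}U_mV_{k-m}.
\end{aligned}
\end{equation}
\end{theorem}

In Section \ref{sec:cont} we also check that $F$ is continuous, so that $F_N(x)\to F(x)$ at every real $x$. The recurrence gives $M_1=1+\rho^2$ and $M_2=3+8\rho^2+3\rho^4$. At $\rho=0$ one recovers the Fuss--Catalan law, which was obtained for powers of matrices with independent entries in \cite{AGT}.

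Let $G$ be the distribution of $\pm\sqrt\xi$, where $\xi$ has distribution $F$ and the sign is fair and independent of $\xi$. Its Cauchy transform has the expansion
$$s_G(z)=\int\frac{dG(x)}{z-x}=\sum_{k\ge0}\frac{M_k}{z^{2k+1}}$$
at infinity. Voiculescu's $\mathcal R$-transform \cite{VDN} is the power series $\mathcal R_G(z)=\sum_{n\ge0}c_{n+1}z^n$ specified by
\begin{equation}\label{eq:R}
\mathcal R_G(s_G(z))+\frac1{s_G(z)}=z,
\end{equation}
and the numbers $c_n$ are the free cumulants of $G$.

\begin{theorem}\label{th:cumul}
For every $\rho\in[-1,1]$,
$$\mathcal R_G(z)=\frac1z\left(\frac1{\sqrt{\left((\rho^2-1)z^2-1\right)^2-4z^2}}-1\right),$$
where the square root equals $1$ at $z=0$. For $n\ge1$ we have $c_{2n-1}=0$ and
$$c_{2n}=\sum_{k=0}^n\binom nk^2\rho^{2k}.$$
These free cumulants determine $G$.
\end{theorem}

The only earlier proof of Theorem \ref{th:cumul} that we know is the one in \cite[Sections 3 and 4]{AT}. It cuts chord diagrams into ``atomic'' pieces and compares the result with the moment--cumulant formula. The atomic diagrams are counted by a second system of four recurrences. That system is solved with the help of six identities for Narayana polynomials, which rest on bijections for non-crossing partitions of types A and B and on results of \cite{BGN,reiner}.

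Our proof needs none of these steps. The new point is that $U_{2k}=V_{2k}$, because the trace is cyclic, and that with this identity the $\mathcal R$-transform can be read off from \eqref{eq:rec} in a few lines (Section \ref{sec:cumul}).

The other two ingredients are not new, and we prove them in full. Section \ref{sec:mom} uses Wigner's count of closed walks \cite{wigner}, \cite[Section 2.1]{AGZ}. The limiting mixed moments of elliptic matrices under (i)--(iii) were found by Adhikari and Bose \cite{AB}; see also \cite{dessertaine}. Our removal of the first edge of a tree corresponds to the removal of the first chord in \cite{AT}. Section \ref{sec:nar} derives the known generating function of the type B Narayana polynomials \cite{reiner}. For singular values in a related model, the product of two coupled complex Gaussian matrices, see \cite{AS,SZ}.

\section{Moments}\label{sec:mom}

We use the following textbook form of the method of moments \cite[Section 30]{billingsley}.

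\begin{prop}\label{pr:mm}
Let $\mu_N$ be probability measures on $\mathbb R$. Suppose that for each $k$ the $k$th moment of $\mu_N$ tends to a number $m_k$, and that $|m_k|\le C^k$ for a constant $C$. Then exactly one probability measure has the moments $m_k$. It is supported in $[-C,C]$ and is the weak limit of $\mu_N$.
\end{prop}

Let $Y_1,Y_2,\dots$ be the sequence $X,X,X^*,X^*,X,X,X^*,X^*,\dots$ of period four. Put $\gamma(p,q)=\rho$ if the same symbol ($X$ or $X^*$) stands in positions $p$ and $q$, and $\gamma(p,q)=1$ otherwise. By (i) and (ii),
\begin{equation}\label{eq:cov}
\Exp (Y_p)_{ij}(Y_q)_{ji}=\gamma(p,q)\qquad(i\ne j).
\end{equation}

\begin{lemma}\label{lem:tree}
For all integers $r,k\ge0$ the limit
$$T(r,k)=\lim_{N\to\infty}N^{-k-1}\,\Exp\Tr\left(Y_{r+1}Y_{r+2}\cdots Y_{r+2k}\right)$$
exists. It satisfies $T(r,0)=1$, $|T(r,k)|\le4^k$ and
\begin{equation}\label{eq:T}
T(r,k+1)=\sum_{m=0}^k\gamma(r+1,r+2m+2)\,T(r+1,m)\,T(r+2m+2,k-m).
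\end{equation}
\end{lemma}

\begin{proof}
An empty product is the identity matrix, so $T(r,0)=1$. For $k\ge1$ the expected trace is the sum of the terms
$$\Exp\prod_{p=1}^{2k}(Y_{r+p})_{i_{p-1}i_p}$$
over all closed walks $i_0,i_1,\dots,i_{2k}=i_0$ in $\{1,\dots,N\}$. By (iii) and H\"older's inequality, these terms are bounded uniformly in $N$. We may therefore discard the $O(N^k)$ walks that visit at most $k$ vertices. Entries on distinct edges $\{i,j\}$, loops included, are independent and centered. So we may also discard every walk that uses some edge exactly once.

The graph of a remaining walk is connected, with at least $k+1$ vertices and at most $k$ edges. Hence it is a tree with $k$ edges, and each edge is crossed once in each direction. Root this tree at $i_0$ and order the children of each vertex by the time of their first visit. The walk is then the depth-first tour of a plane rooted tree. Each such tree comes from $N(N-1)\cdots(N-k)$ walks, one for each injective labelling of its vertices. By independence and \eqref{eq:cov}, the limit exists and equals
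$$T(r,k)=\sum_\tau\ \prod_{e\text{ edge of }\tau}\gamma(r+p_e,r+q_e).$$
Here $\tau$ runs over the plane rooted trees with $k$ edges, and $p_e<q_e$ are the steps at which the tour crosses $e$. A tree is determined by which of the $2k$ steps lead away from the root. So there are at most $4^k$ trees, and $|T(r,k)|\le4^k$.

In a tree with $k+1$ edges, the first edge is crossed at steps $1$ and $2m+2$ for some $0\le m\le k$. Removing it leaves an arbitrary pair of plane rooted trees with $m$ and $k-m$ edges. Their tours occupy the steps $2,\dots,2m+1$ and $2m+3,\dots,2k+2$. This gives \eqref{eq:T}.
\end{proof}

\begin{lemma}\label{lem:UV}
For all $k\ge0$ we have $T(0,k)=U_k$, $T(1,k)=V_k$ and
\begin{equation}\label{eq:cyc}
U_{2k}=V_{2k}.
\end{equation}
\end{lemma}

\begin{proof}
A shift by two positions interchanges the symbols $X$ and $X^*$ and so preserves $\gamma$. By the sum over trees, $T(r,k)$ depends on $r$ only through its parity. The pair $\bigl(\gamma(1,2m+2),\gamma(2,2m+3)\bigr)$ equals $(\rho,1)$ for even $m$ and $(1,\rho)$ for odd $m$. Thus the cases $r=0$ and $r=1$ of \eqref{eq:T} are the two lines of \eqref{eq:rec}, which proves the first two claims. Finally, $Y_{4k+1}=Y_1$, so for $k\ge1$
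$$\Tr(Y_1Y_2\cdots Y_{4k})=\Tr(Y_2\cdots Y_{4k}Y_{4k+1}),$$
and hence $T(0,2k)=T(1,2k)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:mom}]
The $k$th moment of $F_N$ is
$$N^{-1}\,\Exp\Tr W^k=N^{-2k-1}\,\Exp\Tr(Y_1\cdots Y_{4k}).$$
It tends to $T(0,2k)=U_{2k}$, and $|U_{2k}|\le16^k$. Proposition \ref{pr:mm} applies with $C=16$.
\end{proof}

In particular, $F$ is supported in $[0,16]$ and $G$ in $[-4,4]$.

\section{Narayana Polynomials}\label{sec:nar}

The type B Narayana polynomials are $N_n^B(x)=\sum_{k=0}^n\binom nk^2x^k$. We need only their generating function. The computation below is the classical one for Legendre polynomials by means of Laplace's integral, in different variables. Put
\begin{equation}\label{eq:D}
D(t)=\left(1+(1-\rho^2)t\right)^2-4t=\left(1-(1+\rho^2)t\right)^2-(2\rho t)^2.
\end{equation}
Both expressions expand to $1-2(1+\rho^2)t+(1-\rho^2)^2t^2$.

\begin{lemma}\label{lem:nar}
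For $\rho\in[-1,1]$ and real $t$ with $|t|<1/4$,
$$\sum_{n\ge0}N_n^B(\rho^2)\,t^n=D(t)^{-1/2}.$$
\end{lemma}

\begin{proof}
By the binomial theorem and Parseval's identity,
$$N_n^B(\rho^2)=\frac1{2\pi}\int_0^{2\pi}|1+\rho e^{\ii\theta}|^{2n}\,d\theta .$$
Multiply by $t^n$ and sum the uniformly convergent geometric series. With $A=1-(1+\rho^2)t$ and $B=2\rho t$ we have $A>|B|$, and the sum is
\[
\frac1{2\pi}\int_0^{2\pi}\frac{d\theta}{A-B\cos\theta}=\frac1{\sqrt{A^2-B^2}}=D(t)^{-1/2}.\qedhere
\]
\end{proof}

\section{Free Cumulants}\label{sec:cumul}

\begin{proof}[Proof of Theorem \ref{th:cumul}]
We work with formal power series in $w$. By \eqref{eq:cyc}, the generating functions of $U_k$ and $V_k$ have the same even part:
$$\sum_{k\ge0}U_kw^k=u+a,\qquad\sum_{k\ge0}V_kw^k=u+b,$$
where $u=\sum_kM_kw^{2k}$ and the series $a$ and $b$ are odd. Multiplying \eqref{eq:rec} by $w^{k+1}$ and summing over $k$ gives
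$$u+a=1+w(b+\rho u)(u+a),\qquad u+b=1+w(u+\rho a)(u+b).$$
The even part of the first equation and the odd parts of both are
$$u=1+w(\rho a+b)u,\qquad a=w(ab+\rho u^2),\qquad b=w(\rho ab+u^2).$$
Put $s=wu$, $P=\rho wa$ and $Q=wb$. Multiply the second of these three equations by $\rho w$ and the third by $w$. They become
$$(1-P-Q)\,u=1,\qquad P-PQ=\rho^2s^2,\qquad Q-PQ=s^2.$$
Subtraction gives $Q-P=(1-\rho^2)s^2$, and therefore
\begin{equation}\label{eq:key}
\begin{aligned}
u^{-2}=(1-P-Q)^2&=(1-P+Q)^2-4(1-P)Q\\
&=\left(1+(1-\rho^2)s^2\right)^2-4s^2=D(s^2).
\end{aligned}
\end{equation}
Since $u$ has constant term $1$, this means $u=D(s^2)^{-1/2}$.

On the other hand $s=s_G(1/w)$, so the definition \eqref{eq:R} says that $1+s\,\mathcal R_G(s)=s/w=u$. The series $s=w+\cdots$ is invertible under composition. Hence
$$1+z\,\mathcal R_G(z)=D(z^2)^{-1/2}=\sum_{n\ge0}N_n^B(\rho^2)\,z^{2n},$$
where the last equality is Lemma \ref{lem:nar}. This gives both the formula for $\mathcal R_G$ and the values of all $c_n$. By \eqref{eq:R}, the free cumulants determine the series $s_G$, that is, the moments of $G$. The moments determine $G$ because its support is compact.
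\end{proof}

\section{Spectral Distribution}\label{sec:cont}

Equation \eqref{eq:key} also shows that the convergence in Theorem \ref{th:mom} has no exceptional points.

\begin{prop}
Under \textup{(i)--(iii)}, the function $F$ is continuous, and $F_N(x)\to F(x)$ for every real $x$.
\end{prop}

\begin{proof}
Taking $w=1/z$ in \eqref{eq:key}, we get
$$z^2s_G(z)^2\,D\!\left(s_G(z)^2\right)=1$$
for $|z|>4$, and then for all $z$ with $\Im z>0$ by analytic continuation. Suppose that $G$ has an atom of mass $m>0$ at $x$, and let $z=x+\ii y$ with $y>0$. Then $|s_G(z)|\ge-\Im s_G(z)\ge m/y$ and $|z|\ge y$, so $|D(s_G(z)^2)|\le m^{-2}$. This fails as $y\to0$, because $|s_G(z)|\to\infty$ and $D$ is a nonconstant polynomial. Thus $G$ has no atoms, and neither has $F$. Weak convergence to a continuous distribution function is convergence at every point.
\end{proof}

\begin{remark}
By \eqref{eq:key} we have $s=wD(s^2)^{-1/2}$. Lagrange inversion shows that $(2k+1)M_k$ is the coefficient of $t^k$ in $D(t)^{-k-1/2}$. By \eqref{eq:D}, $D(t)=(1-(1+\rho)^2t)(1-(1-\rho)^2t)$, and so
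$$M_k=\frac1{2k+1}\sum_{i+j=k}\binom{k+i-\frac12}{i}\binom{k+j-\frac12}{j}(1+\rho)^{2i}(1-\rho)^{2j}.$$
For $k=1,2$ this gives $1+\rho^2$ and $3+8\rho^2+3\rho^4$, in agreement with \eqref{eq:rec}.
\end{remark}

\section{Conclusions}

Both theorems of \cite{AT} follow from Wigner's count of walks, the cyclicity of the trace and one elementary integral. The argument also accounts for the shape of the answer: the expression $D(s^2)$ under the square root in the $\mathcal R$-transform is the discriminant of the monic quadratic with roots $1-P$ and $Q$. Since the entries enter only through (i)--(iii), the non-Gaussian case, anticipated in \cite[Remark 2.3]{AT}, and the endpoints $\rho=\pm1$ require no extra work. The interpretation of the cumulants by atomic diagrams and the bijections of \cite{AT} are bypassed here, and remain of independent interest.

\end{document}
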